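# A Counting Proof of the Identification Criteria for LiNGAM with Latent Confounders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tramontano et al. (2024) gave graphical criteria for the generic identifiability of total and direct causal effects in linear non-Gaussian acyclic models with latent confounders, with the graph either known or unknown. We give a short proof that covers all four cases. Its main step counts the nonzero entries in one row of a matrix, and it replaces the determinant expansions, the systems of non-intersecting paths, and the induction over transpositions in the original argument. The proof also shows that one of the published criteria, for direct effects with an unknown graph, misses an obstruction. We give a counterexample and prove the correct criterion.

## 1. Introduction

Many scientific questions concern interventions that cannot be carried out, so their effects must be inferred from observations and a model. Linear structural equations with independent non-Gaussian noises are an unusually informative model. If the graph is acyclic and nothing is hidden, the observed distribution determines every coefficient (Shimizu et al., 2006).

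With hidden common causes, the distribution determines the columns of the mixing matrix only up to order and scale. The noise of an observed variable can then trade places with a confounder, and the causal effects change (Hoyer et al., 2008; Salehkaleybar et al., 2020). The main result of Tramontano et al. (2024) is a graphical description of the individual effects that survive this ambiguity.

The hard part of their proof is to decide which reorderings of the columns are compatible with a given graph. They compute the edge weights after one swap by expanding cofactors, applying the Gessel–Viennot–Lindström lemma, and cancelling signed path systems. An induction then treats products of swaps.

We decide compatibility without computing the new weights. Each structural equation of a competing model is a linear combination of the true equations. For generic weights, such a combination has at least as many terms as the equation of a node with all the parents involved. If the competing model has the same graph, the equation of node $i$ can therefore draw only on nodes whose parents are also parents of $i$. This observation handles all reorderings at once, and two matrix identities then give the criteria.

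### 1.1 Contribution

- We prove the criteria for total effects in both settings, and for direct effects with a known graph (Theorems 3.2, 3.4 and 3.5). The only substantial result we import is the classical uniqueness theorem of independent component analysis (ICA). It does not involve graphs, and the original proof rests on it too.
- We show that the published criterion for direct effects with an unknown graph is necessary but not sufficient. The same argument yields a necessary and sufficient one (Theorem 3.3).
- We make explicit two conventions that the published statements need (Section 3.3). One is faithfulness of the competing models when the graph is unknown. We also give the exact answer without it (Remark B.4).

## 2. Problem Definition

### 2.1 Notation

Let $\mathcal G=(\mathcal V,E)$ be a directed acyclic graph (DAG) whose $p$ nodes split into observed nodes $\mathcal O$ and latent nodes $\mathcal L$. We write $\mathrm{pa}$, $\mathrm{ch}$, $\mathrm{an}$ and $\mathrm{de}$ for parents, children, proper ancestors and proper descendants. We also set

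$$\mathrm{Pa}(i)=\mathrm{pa}(i)\cup\{i\},\qquad \mathrm{An}(i)=\mathrm{an}(i)\cup\{i\},\qquad \mathrm{de}_o(v)=(\mathrm{de}(v)\cup\{v\})\cap\mathcal O,$$

and $\mathrm{Pa}(S)=\bigcup_{i\in S}\mathrm{Pa}(i)$. Deleting the edges into $j$ gives the graph $\mathcal G_{\setminus j}$.

The observed nodes are listed in a causal order. The unit vectors are $e_j$, and $\|x\|_0$ is the number of nonzero entries of $x$. A *scaled permutation* is a permutation matrix times an invertible diagonal matrix.

### 2.2 Model

Following Tramontano et al. (2024), we take $|\mathcal L|$ to be known and all graphs to be *canonical*: each latent node has no parents and at least two children. An edge $v\to i$ carries a real weight $A_{iv}$, and all other entries of $A$ vanish. Put

$$W=I-A_{\mathcal O,\mathcal O},\qquad \Gamma=A_{\mathcal O,\mathcal L},$$

and write $\gamma_l$ for column $l$ of $\Gamma$. Thus $W$ is unit lower triangular, and row $i$ of $[W,\Gamma]$ is supported in $\mathrm{Pa}(i)$. The observed vector is

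$$V_o=B'N,\qquad B'=W^{-1}[I,\Gamma],\tag{1}$$

where $N$ has $p$ independent, non-degenerate, non-Gaussian components.

For observed $i$ and $j$, the *direct effect* of $j$ on $i$ is $A_{ij}$. The *total effect* is the entry $(i,j)$ of $B_o=W^{-1}$.

Expanding $W^{-1}$ as a geometric series shows that $B'_{iv}$ is the sum of the weights of the directed paths from $v$ to $i$, where the weight of a path is the product of its edge weights. So row $i$ of $B'$ is supported in $\mathrm{An}(i)$. The model is *faithful* if this support equals $\mathrm{An}(i)$ for every observed $i$.

### 2.3 Identifiability

An *alternative* to (1) is a model of the same form, on a canonical graph $\tilde{\mathcal G}$ with the same observed and latent nodes, such that $\tilde B'\tilde N$ and $B'N$ have the same distribution. There are two settings.

- **Known graph.** We require $\tilde{\mathcal G}=\mathcal G$. The weights of the alternative are arbitrary and may vanish.
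- **Unknown graph.** Any $\tilde{\mathcal G}$ is allowed, and the alternative must be faithful.

An effect is *generically identifiable* if, for all weights outside a Lebesgue null subset of $\mathbb R^E$ and for all $N$, every alternative gives it the same value.

Faithfulness enters the original argument through Salehkaleybar et al. (2020); see the opening of Section 3.1 in Tramontano et al. (2024). It is absent from their formal definition, but Example 3.8 shows that their criteria need it.

## 3. Main Results on Total and Direct Effects

We state the criteria for an unknown graph in Section 3.1 and for a known graph in Section 3.2. Section 3.3 explains each difference from the published statements. The proofs are in Appendix B.

**Definition 3.1.** In the unknown-graph setting, a pair $(j,l)\in\mathcal O\times\mathcal L$ is *exchangeable* if

$$\mathrm{de}_o(j)=\mathrm{de}_o(l).\tag{2}$$

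In the known-graph setting, it is *exchangeable* if it satisfies (2) and

$$\mathrm{ch}(l)\setminus\{j\}\subseteq \mathrm{ch}(k)\qquad\text{for all }k\in \mathrm{Pa}(j).\tag{3}$$

In either setting, write $k\Rightarrow i$ if $i\in\mathrm{ch}(l)\setminus\{k\}$ for some exchangeable pair $(k,l)$.

In the four theorems below, $i$ and $j$ are observed nodes.

### 3.1 Identification when the Graph Is Unknown

The first statement is Theorem 3.3 of Tramontano et al. (2024).

**Theorem 3.2 (Total effect).** *With an unknown graph, the total effect of $j$ on $i$ fails to be generically identifiable exactly when some latent $l$ satisfies (2) and is an ancestor of $i$ in $\mathcal G_{\setminus j}$.*

The second corrects their Theorem 3.4, which accounts only for chains with $r=1$.

**Theorem 3.3 (Direct effect).** *With an unknown graph, the direct effect of $j$ on $i$ fails to be generically identifiable exactly when there is a chain*

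$$k_0\Rightarrow k_1\Rightarrow\dots\Rightarrow k_r=i,\qquad r\ge1,\quad k_0\in\mathrm{ch}(j)\cup\{j\}.\tag{4}$$

### 3.2 Identification when the Graph Is Known

Knowing the graph leaves fewer exchangeable pairs. The next statements are Theorems 3.8 and 3.9 of Tramontano et al. (2024), read as explained in Example 3.7.

**Theorem 3.4 (Total effect).** *With a known graph, the total effect of $j$ on $i$ fails to be generically identifiable exactly when some latent $l$ satisfies (2) and (3) and is an ancestor of $i$ in $\mathcal G_{\setminus j}$.*

**Theorem 3.5 (Direct effect).** *With a known graph, the direct effect of $j$ on $i$ fails to be generically identifiable exactly when $k\Rightarrow i$ for some $k\in\mathrm{ch}(j)\cup\{j\}$.*

The criterion for all effects together also follows.

**Corollary 3.6.** *In either setting, $B_o$ is generically identifiable if and only if there is no exchangeable pair.*

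### 3.3 Examples

**Example 3.7 (Leaving out the exchanged node).** Consider

$$V_1=L+N_1,\qquad V_2=bV_1+cL+N_2.$$

Substituting $L=V_1-N_1$ gives $V_2=(b+c)V_1-cN_1+N_2$. This is a model on the same graph with confounder $N_1$, so $b$ is not identifiable.

The printed form of (3) has $\mathrm{ch}(l)$ on the left. Taken literally, it fails at $k=j$ whenever (2) holds, and it would declare $b$ identifiable. The exchanged node must therefore be left out of $\mathrm{ch}(l)$, as it is in Boushehrian et al. (2026, Thm. 2). The same reading applies to the printed condition $i\in\mathrm{ch}(l)$ for direct effects. It agrees with the original paper's own treatment of the instrumental variable graph.

**Example 3.8 (Faithfulness).** Add a proxy $V_3=gL+N_3$ to Example 3.7. No pair now satisfies (2). The same substitution still replaces $b$ by $b+c$, and it gives $V_3=gV_1-gN_1+N_3$. This model is canonical and has the same observed distribution. It is excluded only by faithfulness, since its confounder $N_1$ has total effect $g-g=0$ on its child $V_3$.

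**Example 3.9 (Chains are needed).** Let $V_0=N_0$ and

$$
\begin{aligned}
V_1&=aV_0+L_1+N_1,\\
V_2&=bV_1+cL_1+L_2+N_2,\\
V_3&=wV_0+fV_2+dL_2+N_3.
\end{aligned}
$$

The pairs satisfying (2) are $(1,L_1)$ and $(2,L_2)$. Since $3\notin\mathrm{ch}(L_1)$ and $2\notin\mathrm{ch}(0)\cup\{0\}$, Theorem 3.4 of Tramontano et al. (2024) declares $w$ identifiable with an unknown graph. However, two substitutions give

$$
\begin{aligned}
V_2&=-acV_0+(b+c)V_1-cN_1+N_2+L_2,\\
V_3&=(w+acd)V_0-d(b+c)V_1+(f+d)V_2+cdN_1-dN_2+N_3.
\end{aligned}
$$

Regard $N_1,N_2$ as the confounders and $L_1,L_2$ as the noises of $V_1,V_2$. The ancestor sets and the zero pattern of the mixing matrix are unchanged, so this canonical model is faithful for generic weights. Its direct effect of $0$ on $3$ is $w+acd\neq w$. Theorem 3.3 detects this through the chain $1\Rightarrow2\Rightarrow3$.

## 4. Related Work

Canonical models and their analysis by overcomplete ICA go back to Hoyer et al. (2008). Salehkaleybar et al. (2020) described the faithful alternatives by the swaps in (2). The unknown-graph case of our Lemma B.3 is their result, which we reprove. The criteria for single effects are due to Tramontano et al. (2024), and our last step for total effects is their splitting of paths according to whether they visit $j$.

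Sparsity has been used to select among the alternatives by Adams et al. (2021) and Yang et al. (2022). The ancestral and direct ordered groupings of the latter are close to our two kinds of exchangeability. Schkoda et al. (2024, §2.1) study the parameter choices compatible with the sparsest graph by tracking the edges that column swaps create, and Cai and Hara (2026) estimate that graph from samples. Dai et al. (2026) characterize distributional equivalence when cycles are allowed. Boushehrian et al. (2026) treat direct effects in known cyclic graphs, where their conditions with latent variables are sufficient ones.

Two of our tools have precedents in other fields. Bounds on cancellation among generic sparse rows underlie the matrix sparsification methods of Hoffman and McCormick (1984), and Lemma B.1 is a bound of this kind. Groups of matrices that preserve a zero pattern, together with sparsity comparisons, are used in representation learning by Lachapelle and Lacoste-Julien (2022). Our addition is to apply the count to single rows of $[I,W,\Gamma]$. A row count is unaffected by the unknown permutation of the columns, so that permutation never has to be decomposed.

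## 5. Conclusions

The alternatives to a generic model are governed by a partial order on the observed nodes. The order is inclusion of ancestor sets when the graph is unknown, and inclusion of the sets $\mathrm{Pa}(i)$ when it is known. In both settings, a confounder can replace the noise of a node exactly when that node is its least child.

***Cyclic models.*** The proof of Lemma B.1 does not use acyclicity. It may therefore help in finding necessary and sufficient conditions for cyclic graphs with confounders.

## Appendix A. Genericity and Uniqueness in ICA

A nonzero polynomial vanishes only on a null set. Hence almost all weights have the following two properties.

- **(G1)** For every nonempty set of directed paths with the same endpoints, the sum of their weights is nonzero. In particular, all edge weights are nonzero and the model is faithful.
- **(G2)** The columns of $[I,\Gamma]$, and so those of $B'$, are nonzero and pairwise non-proportional.

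For (G1), distinct paths give distinct monomials. For (G2), each $\gamma_l$ has at least two free entries, and these occur in no other column of $[I,\Gamma]$.

**Theorem A.1** (Kagan et al., 1973, Thm. 10.3.1; see also Eriksson and Koivunen, 2004). *Let $MZ$ and $\tilde M\tilde Z$ have the same distribution, where each of $Z,\tilde Z$ has independent non-degenerate components, and each of $M,\tilde M$ has nonzero, pairwise non-proportional columns. If $Z_v$ is non-Gaussian, then column $v$ of $M$ is proportional to a column of $\tilde M$.*

**Corollary A.2.** *Under (G2), every alternative, faithful or not, satisfies $\tilde B'=B'Q$ for a scaled permutation $Q$.*

*Proof.* Discard the zero columns of $\tilde B'$, and merge proportional columns by adding their rescaled noises. The resulting noises are independent and non-degenerate. By Theorem A.1, each of the $p$ distinct column directions of $B'$ occurs in $\tilde B'$, which has only $p$ columns. ∎

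## Appendix B. Lemmas and Proofs

### B.1 The Alternatives to a Generic Model

**Lemma B.1 (Row count).** *For almost all weights, every nonzero row vector $u\in\mathbb R^{\mathcal O}$ with support $S$ satisfies*

$$\|u[I,W,\Gamma]\|_0\ \ge\ |\mathrm{Pa}(S)|+1.$$

*Proof.* The block $I$ contributes $|S|$ nonzero entries. If the bound fails, then $u[W,\Gamma]$ vanishes on some set $Z\subseteq\mathrm{Pa}(S)$ with $|Z|=|S|$. Setting $u_v=0$ for latent $v$, this says

$$u_v=\sum_{k\in\mathrm{ch}(v)\cap S}u_kA_{kv}\qquad(v\in Z).$$

There are finitely many pairs $(S,Z)$, so fix one, and scale a fixed entry of $u$ in $S$ to $1$.

Each $v\in Z$ has a child in $S$: otherwise $v\in S$, and the equation would give $u_v=0$. So equation $v$ can be solved for the weight of one fixed edge out of $v$, in terms of $u$ and the other weights out of $v$. Different equations involve disjoint sets of edges. The weight vector therefore lies in the image of a smooth map of

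$$(|S|-1)+(|E|-|S|)=|E|-1$$

variables. Such an image is null in $\mathbb R^E$. ∎

From now on, fix weights that satisfy (G1), (G2) and Lemma B.1, and fix any $N$. To treat the two settings together, let $P=\mathrm{An}$ if the graph is unknown and $P=\mathrm{Pa}$ if it is known. For observed nodes, define

$$j\preceq i\iff P(j)\subseteq P(i).$$

Let $\mathcal T$ be the set of $\mathcal O\times\mathcal O$ matrices with unit diagonal whose entry $(i,j)$ vanishes unless $j\preceq i$. These matrices are lower triangular, because $j\preceq i$ implies $j\in\mathrm{An}(i)$. By transitivity and the finite series $(I+C)^{-1}=\sum_{s\geq0}(-C)^s$, the set $\mathcal T$ is a group.

**Lemma B.2.** *A pair $(j,l)$ is exchangeable if and only if $j\in\mathrm{ch}(l)$ and $j\preceq i$ for all $i\in\mathrm{ch}(l)$.*

*Proof.* Condition (2) is equivalent to $j\in\mathrm{ch}(l)\subseteq\mathrm{de}_o(j)$. Indeed, under (2) all children of $l$ lie in $\mathrm{de}_o(j)$, and $j\in\mathrm{de}_o(k)$ for one such child $k$, so $k=j$ by acyclicity. The converse is clear. This proves the lemma for $P=\mathrm{An}$.

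For $P=\mathrm{Pa}$, condition (3) says that $\mathrm{Pa}(j)\subseteq\mathrm{pa}(i)$ for each $i\in\mathrm{ch}(l)\setminus\{j\}$. By acyclicity, this inclusion is equivalent to $j\preceq i$. It also implies $i\in\mathrm{de}_o(j)$. ∎

An *exchange matrix* is an $\mathcal O\times\mathcal O$ matrix whose column $j$, for each $j$, is either $e_j$ or $\gamma_l/\Gamma_{jl}$ for an exchangeable pair $(j,l)$. By Lemma B.2 it belongs to $\mathcal T$. It uses each $l$ at most once, since $j$ must be the first child of $l$.

**Lemma B.3.** *In either setting, the matrices $\tilde B_o$ of the alternatives are exactly the products $B_oT$ with $T$ an exchange matrix.*

*Proof.* **Every alternative has this form.** Let $\tilde B'=B'Q$ as in Corollary A.2, and put $T=W\tilde B_o$. Since $W\tilde B'=[I,\Gamma]Q$, each column of $T$ is a multiple of a unit vector or of some $\gamma_l$. By Lemma B.2, it suffices to show that $T\in\mathcal T$.

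*Unknown graph.* Suppose $[\tilde B_o]_{ij}\ne0$. Then $j=i$ or $j$ is an ancestor of $i$ in $\tilde{\mathcal G}$. By faithfulness, the support of row $j$ of $\tilde B'$ lies in that of row $i$. The same then holds for $B'$, which means $j\preceq i$. The diagonal of $\tilde B_o$ is $1$, so $\tilde B_o\in\mathcal T$. Since also $W\in\mathcal T$, we get $T\in\mathcal T$.

*Known graph.* The matrix $U=T^{-1}=\tilde WW^{-1}$ is unit lower triangular, and

$$UW=\tilde W,\qquad U[I,\Gamma]Q=[I,\tilde\Gamma].$$

Let $u$ be row $i$ of $U$, and let $S\ni i$ be its support. Multiplication by $Q$ preserves the number of nonzero entries in a row. Lemma B.1 therefore gives

$$|\mathrm{Pa}(S)|+1\ \le\ \|u[I,W,\Gamma]\|_0\ =\ \|e_i^{\top}[I,\tilde W,\tilde\Gamma]\|_0\ \le\ |\mathrm{Pa}(i)|+1.\tag{5}$$

As $i\in S$, this forces $\mathrm{Pa}(S)=\mathrm{Pa}(i)$. Hence $k\preceq i$ for every $k\in S$. So $U\in\mathcal T$, and $T\in\mathcal T$.

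**Every exchange matrix occurs.** Given $T$, form $\Gamma^*$ from $\Gamma$ by replacing $\gamma_l$ with $e_j$ for each pair $(j,l)$ used in $T$. Then $[T,\Gamma^*]=[I,\Gamma]Q$, where $Q$ is a scaled permutation that swaps these pairs. Define

$$[\tilde W,\tilde\Gamma]=T^{-1}[W,\Gamma^*],\qquad \tilde N=Q^{-1}N.$$

The matrix $\tilde W$ is unit lower triangular, and $\tilde B'=\tilde W^{-1}[I,\tilde\Gamma]=B'Q$. Thus $\tilde B'\tilde N=B'N$.

Row $k$ of $[W,\Gamma^*]$ is supported in $P(k)$. Since $T^{-1}\in\mathcal T$, row $i$ of $[\tilde W,\tilde\Gamma]$ is supported in $P(i)$. For $P=\mathrm{Pa}$, this says that we have a model on $\mathcal G$, as required.

For $P=\mathrm{An}$, let $\tilde{\mathcal G}$ be the graph of the nonzero new weights. It is a DAG whose ancestor sets are contained in those of $\mathcal G$. By (2), $Q$ swaps columns of $B'$ with equal supports, so row $i$ of $\tilde B'$ still has support $\mathrm{An}(i)$. The new model is therefore faithful. It is canonical because, by (G2), the columns of $[I,\tilde\Gamma]=\tilde WB'Q$ are nonzero and pairwise non-proportional. ∎

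### B.2 Proofs for Section 3

Write an exchange matrix as $T=I+C$. Column $k$ of $C$ has support $\mathrm{ch}(l)\setminus\{k\}$ if $T$ uses a pair $(k,l)$, and is zero otherwise. From $\tilde B_o=B_oT$ and $W=T\tilde W$ we obtain

$$\tilde B_o-B_o=B_oC,\tag{6}$$

$$\tilde A_{\mathcal O,\mathcal O}-A_{\mathcal O,\mathcal O}=C\tilde W=(C-C^2+C^3-\cdots)W.\tag{7}$$

By Lemma B.3, it remains to decide when some exchange matrix makes entry $(i,j)$ of (6) or (7) nonzero. The answers will be the same for all the weights and noises fixed above, so they decide generic identifiability.

*Proof of Theorems 3.2 and 3.4.* Entry $(i,j)$ of (6) is zero unless $T$ uses a pair $(j,l)$. In that case it equals

$$\frac1{\Gamma_{jl}}\sum_{k\in\mathrm{ch}(l)\setminus\{j\}}[B_o]_{ik}\,\Gamma_{kl}.$$

The sum is the total weight of the paths from $l$ to $i$ that do not begin with $l\to j$. Since $j$ is the first child of $l$, these paths never visit $j$. They are thus exactly the paths from $l$ to $i$ in $\mathcal G_{\setminus j}$. By (G1), the sum is nonzero if and only if such a path exists. ∎

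*Proof of Theorem 3.3.* Every nonzero term

$$C_{i,k_{s-1}}\cdots C_{k_1,k_0}W_{k_0,j}$$

of $[C^sW]_{ij}$ gives a chain (4) of length $s$. If there is no chain, entry $(i,j)$ of (7) always vanishes.

Otherwise take a shortest chain, of length $r$. Its nodes increase strictly in the causal order. Let $T$ use one witnessing pair for each of its $r$ steps, and no other pair. Then $C$ has only $r$ nonzero columns, and a nonzero term of $[C^sW]_{ij}$ uses $s$ of them in increasing order. Minimality forces $s=r$, so the term is that of the chosen chain. Entry $(i,j)$ of (7) thus consists of exactly one nonzero term. ∎

*Proof of Theorem 3.5.* If $[C\tilde W]_{ij}\neq0$, then $C_{ik}\tilde W_{kj}\ne0$ for some $k$. So $k\Rightarrow i$, and $k\in\mathrm{ch}(j)\cup\{j\}$ because the alternative has graph $\mathcal G$.

Conversely, given such a $k$, let $T$ use a single pair witnessing $k\Rightarrow i$. Then $C^2=0$, and entry $(i,j)$ of (7) is $C_{ik}W_{kj}\ne0$. ∎

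*Proof of Corollary 3.6.* Every latent node has at least two children, so an exchange matrix other than $I$ exists exactly when an exchangeable pair does. Apply Lemma B.3. ∎

The results of Section 3 are now proved. We close with two by-products.

**Remark B.4 (Unfaithful alternatives).** Suppose the graph is unknown and alternatives need not be faithful. Given a causal order of $\mathcal G$, replace (2) by the condition that $j$ is the first child of $l$ in that order. Then an effect fails to be generically identifiable exactly when the obstruction in Theorem 3.2 or 3.3 occurs for some causal order.

To see this, take any alternative. Column $j$ of $\tilde B_o$ is a multiple of a column of $B'$ that is nonzero in row $j$, so by (G1) its support contains $\mathrm{de}_o(j)$. Hence a causal order of the observed nodes in $\tilde{\mathcal G}$ is also causal for $\mathcal G$. In this order $T=W\tilde B_o$ is unit lower triangular, so it is an exchange matrix in the modified sense.

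Conversely, for any such $T$, the construction in Lemma B.3 gives a unit lower triangular $\tilde W$ and a canonical DAG. The proofs of Theorems 3.2 and 3.3 then apply unchanged.

**Remark B.5 (Permutations that preserve the graph).** Up to scaling, the column permutations of a generic $B'$ that give a model on $\mathcal G$ are exactly the following: swap disjoint pairs satisfying (2) and (3), then permute latent nodes that have equal child sets.

Indeed, by Lemma B.3, any such model differs from one constructed there only in the order and scale of its latent columns. Equality holds throughout (5), so in both models every edge of $\mathcal G$ has nonzero weight. The reordering must therefore preserve child sets, and every reordering that does so is allowed. This statement takes the place of the auxiliary Theorem 3.6 of Tramontano et al. (2024).
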